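# A Minimax Dichotomy for High-Dimensional Linear Hypothesis Testing in the Non-Parametric Box-Cox Model with Randomized Factorial Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of linear hypotheses in the non-parametric Box-Cox model are known to detect root-$n$ alternatives when the linear predictor is bounded. This paper determines how large the bound $B$ may be. We consider a fixed hypothesis, $p$ independent equiprobable $\pm1$ covariates, and at most $s$ nonzero nuisance coefficients. Put $d=(s+1)\log(np)$ and $\nu=\min\{n,\,n^2/\min(B,2^s)\}$.

The answer depends on the arithmetic of the hypothesis. If its constraints can be written with coefficients $0,\pm1$, its right-hand side is zero, and $d=o(\nu)$, then the minimax separation has order $\nu^{-1/2}$. If its constraints cannot be written with such coefficients, and $d\le\sqrt n$, then the minimax separation, truncated at one, is $\min[1,n^{-1/2}\exp\{\kappa^2B^2/4+O(B)\}]$ for an explicit $\kappa>0$. Testing then breaks down at the sharp threshold $B=\sqrt{2\log n}/\kappa$.

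For example, when $d=o(n)$, the hypothesis $\beta_2=\beta_1$ can be tested at the root-$n$ rate for $B$ up to order $n$. In contrast, no test of $\beta_2=2\beta_1$ is uniformly consistent once $B\ge(3+\epsilon)\sqrt{2\log n}$. The results extend to tested factors with finitely many levels. The lower bounds hold for all tests, and the upper bounds use rank tests that involve exhaustive search.

**Keywords:** High-dimensional testing, Linear hypothesis, Box-Cox model, Minimax separation, Rank likelihood, Factorial design, Phase transition

## 1 Introduction

Inference on a few coefficients of a high-dimensional regression is usually based on debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014) or on partial penalization (Shi et al., 2019). Both approaches presume that the response is recorded on the right scale. Following Box and Cox (1964), Zhou and Zou (2024a) removed this presumption through the *non-parametric Box-Cox model*
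$$g(Y)=x^T\beta+\varepsilon,\qquad \varepsilon\sim N(0,1),\tag{1}$$
in which the increasing function $g$ is unknown. Zhou and Zou (2024b) then used composite probit regression to build likelihood ratio, score and Wald tests of
$$H_0:\ \mathbf C\beta_{\mathcal M}=t,\tag{2}$$
where $\mathcal M$ is a small set of coordinates. Their tests have power against root-$n$ alternatives for every fixed $\mathbf C$ of full row rank. Their theory requires $\max_i|x_i^T\beta|=O(1)$, a minimal signal condition, and sparsity $o(n^{1/3})$. Ham et al. (2026) extended the Wald and score tests to streaming data, with a fixed number of probit thresholds.

A bound on $x^T\beta$ has no role in the normal linear model, so one may hope that it is an artifact of dichotomizing the response. The efficiency theory for ranks (Bickel and Ritov, 1997; Hoff and Basu, 2026) does not decide the matter, because it keeps $\beta$ and $p$ fixed. Growing signals were studied for parametric transformations by Bickel and Doksum (1981). They have also been studied in binary regression with Gaussian covariates, where the rates depend polynomially on the signal (Kuchelmeister and van de Geer, 2023; Hsu and Mazumdar, 2024; Chen and Mazumdar, 2026).

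We show that with factorial covariates the matter is decided by $\mathbf C$. Suppose that $x_1,x_2\in\{\pm1\}$ and that the signal is strong. Under $\beta_2=\beta_1$, the cells $(1,-1)$ and $(-1,1)$ have the same mean, so their responses interleave and can be compared accurately. Under $\beta_2=2\beta_1$, the four cell means are equally spaced and far apart, and $g$ can stretch the nearly empty gaps between them. That a finite ordering restricts additive effects only through linear inequalities is classical in conjoint measurement (Scott, 1964), and a similar fact holds for discrete choice (Komarova, 2013). To our knowledge, the consequences for minimax testing in model (1), where $\beta$ is identified, have not been worked out.

There are three difficulties. Firstly, a strong nuisance signal can keep almost all responses apart, so that the information comes from a few coincidences. Secondly, the nuisance coefficients then cannot be estimated consistently, which rules out the usual debiasing arguments. Thirdly, gaps between cells must be measured from Gaussian tails, where small nuisance errors are amplified.

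Our contributions, for the design and the fixed hypothesis of Section 2.1, are as follows. Firstly, we define a constant $\kappa$ that vanishes exactly when the row space of $\mathbf C$ is spanned by differences of design points, and we prove lower bounds for all tests in both cases. Secondly, when $\kappa=0$, $t=0$ and $d=o(\nu)$, we attain the lower bound up to a constant. The key fact is that maximizing the rank likelihood estimates its *gradient* well, even when it does not estimate $\beta$. Thirdly, when $\kappa>0$ and $d\le\sqrt n$, we attain the lower bound with the exact leading constant in the exponent. Neither test needs a minimal signal condition.

Section 2 sets up the problem, Section 3 gives the lower bounds, and Section 4 constructs the tests. Section 5 discusses limitations. The theorems are proved in the Appendix.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors coordinatewise. The positive constants $c$ and $K$ may change from line to line, and depend only on the quantities fixed in (A3) below.

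## 2 Non-Parametric Box-Cox Model with Factorial Covariates

We observe $n$ independent copies of $(x,Y)$ from (1). Write $x=(U,W)$ and $\beta=(b,\theta)$, where $b=\beta_{\mathcal M}\in\mathbb R^m$ is tested and $\theta$ is a nuisance parameter.

### 2.1 Assumptions

**Assumption on the design.** (A1) $U$ is uniform on a finite set $D$ with affine hull $\mathbb R^m$, and $W$ is uniform on $\{\pm1\}^{p-m}$. The variables $U,W,\varepsilon$ are independent.

Put $\|b\|_D=\max_{a\in D}|a^Tb|$. The maximum of $|x^T\beta|$ over the support of $x$ is then $\|b\|_D+\|\theta\|_1$.

**Assumption on the parameters.** (A2) $g$ is an increasing bijection of $\mathbb R$, $\|\theta\|_0\le s$, and $\|b\|_D+\|\theta\|_1\le B$. Here $0\le s\le p-m$ and $B_0\le B\le\infty$, where $B_0\ge2$ is a sufficiently large constant.

**Assumption on the hypothesis.** (A3) The set $D$, the matrix $\mathbf C$ of full row rank, the vector $t$ and the level $\alpha\in(0,1/2)$ are fixed. The numbers $p,s,B$ may depend on $n$.

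### 2.2 Minimax Separation and the Gap Constant

Call $h>0$ *detectable* if some test has both error probabilities at most $\alpha$, uniformly over (A2), for testing $\mathbf Cb=t$ against $\|\mathbf Cb-t\|\ge h$. The *minimax separation* $\rho_n$ is the infimum of the detectable values. Put
$$\bar\rho_n=\min(\rho_n,1),\qquad d=(s+1)\log(np),\qquad \nu=\min\Big\{n,\ \frac{n^2}{\min(B,2^s)}\Big\}.$$

Let $L$ be the row space of $\mathbf C$, and let $V=\{(a-a')/2:a,a'\in D\}$. Define
$$\gamma(b)=\min_{E\subset V:\ L\subset\operatorname{span}E}\ \max_{v\in E}|v^Tb|,\qquad \kappa=\max\{\gamma(b):\mathbf Cb=0,\ \|b\|_D\le1\}.\tag{3}$$
Thus $2\gamma(b)$ is the widest gap between cell means that must be measured in order to learn $\mathbf Cb$. We call $\kappa$ the *gap constant*. Since $|v^Tb|\le\|b\|_D$ on $V$, the function $\gamma$ is 1-Lipschitz for $\|\cdot\|_D$, and $\kappa\le1$.

We have $\kappa=0$ if and only if $L$ is spanned by $V\cap L$. For sufficiency, take $E=V\cap L$. For necessity, choose $b\in\ker\mathbf C$ with $v^Tb\ne0$ for all of the finitely many $v\in V\setminus L$. Then $\gamma(b)=0$ forces $L\subset\operatorname{span}(V\cap L)$.

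**Remark 2.1.** If $D=\{\pm1\}^m$, then $V=\{0,\pm1\}^m$. Hence $\kappa=0$ exactly when the constraints can be written with coefficients $0,\pm1$. For $m=2$ and $H_0:\beta_2=\lambda\beta_1$ with $\lambda>1$, we get
$$\kappa=\frac{\max(1,\lambda-1)}{1+\lambda}.$$
This equals $1/3$ at $\lambda=2$. It tends to $1/2$ as $\lambda\downarrow1$, although $\kappa=0$ at $\lambda=1$.

### 2.3 Rank Likelihood

Let $Z_i=g(Y_i)$, and let $R$ be the common rank vector of $(Y_i)$ and $(Z_i)$. The log rank likelihood (Pettitt, 1982) is
$$\ell(\mu)=\log P_\mu(R),$$
where $P_\mu$ is the law of the ranks of a $N(\mu,I)$ vector. It does not involve $g$. Its gradient is $\nabla\ell(\mu)=\mathbb E_\mu[Z-\mu\mid R]$.

## 3 Lower Bounds for Arbitrary Tests

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(i) For every hypothesis, $\bar\rho_n\ge c\min(1,\nu^{-1/2})$.*

*(ii) If $\kappa>0$ and $B<\infty$, then*
$$\bar\rho_n\ge\min\big\{1,\ n^{-1/2}\exp(\kappa^2B^2/4-KB)\big\}.$$
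*If moreover $\kappa B\ge(1+\epsilon)\sqrt{2\log n}$ for a fixed $\epsilon>0$, then $\rho_n\ge c_\epsilon B$ for some $c_\epsilon>0$ and all large $n$.*

**Remark 3.1.** Both bounds hold even if $\theta$ is known. In the proof of (i), every nonzero entry of $\theta$ is at least one, and in the proof of (ii), $\theta=0$. A minimal signal condition therefore does not help. If $g$ were known as well, least squares would give the rate $n^{-1/2}$. The loss is thus caused by the unknown transformation.

## 4 Rank Tests and Matching Upper Bounds

### 4.1 Hypotheses with Zero Gap Constant

Choose a basis of $L$ from $V$. Then $H_0$ is the intersection of at most $m$ hypotheses $v^Tb=\tau_0$, all with $\tau_0=0$ when $t=0$. We test each at level $\alpha'=\alpha/m$, and reject $H_0$ if any of them is rejected.

For $v=(a-a')/2$, keep the first $n_0=\lfloor n/|D|\rfloor$ observations with $U\in\{a,a'\}$. If there are too few, which has probability $o(1)$, accept. Put $\xi_i=1$ if $U_i=a$ and $\xi_i=-1$ otherwise. Up to a common shift, which does not affect the ranks,
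$$Z_i=\tau\xi_i+W_i^T\theta+\varepsilon_i,\qquad \tau=v^Tb,\qquad i\le n_0.\tag{4}$$

**Candidate parameters.** Consider all $(\tau,\theta)$ with $\|\theta\|_0\le s$. Call two of them equivalent if $\theta$ has the same support in both, and they give the same sign ($-$, $0$ or $+$) to each function
$$2k\tau+(W_i-W_j)^T\theta-ln^{-3},\qquad i,j\le n_0,\quad k\in\{0,\pm1\},\quad l\in\mathbb Z,\ |l|\le n^4.$$
Let $\mathcal N$ contain one member of each class, chosen with $\tau=\tau_0$ whenever possible. Let $\mathcal N_0$ consist of the members with $\tau=\tau_0$. These choices are made from $(W_i)$ alone.

A family of $N$ affine functions on $\mathbb R^j$ has at most $(2N+1)^j$ sign patterns. We can therefore fix $\Lambda=Kd$ so that $n|\mathcal N|\le e^\Lambda$ always holds. We identify a parameter with its mean vector in (4).

**Test statistics.** Let $\hat\mu_0$ maximize $\ell$ over $\mathcal N_0$, with ties broken in a fixed order. The *rank likelihood ratio* and *rank score* statistics are
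$$T_L=\max_{\mathcal N}\ell-\ell(\hat\mu_0),\qquad T_S=\frac{\xi^T\nabla\ell(\hat\mu_0)}{\|\nabla\ell(\hat\mu_0)\|}.$$
The denominator is nonzero because the coordinate belonging to the largest response is positive.

**Testing procedure.** Reject if $T_L>2\Lambda$. When $\tau_0=0$, reject also if $|T_S|>\sqrt{2\log(4/\alpha')}$.

**Theorem 2.** *Suppose that (A1)–(A3) hold, $\kappa=0$ and $d=o(\nu)$. For all large $n$, this procedure gives*
$$\rho_n\le K\nu^{-1/2}\ \ \text{if }t=0,\qquad\qquad \rho_n\le K\sqrt{d/\nu}\ \ \text{for any }t.$$
*In particular, if $t=0$, then*
$$\rho_n\asymp\frac1{\sqrt n}+\frac{\sqrt{\min(B,2^s)}}{n}.$$

**Remark 4.1.** Let $\kappa=0$, $t=0$ and $d=o(n)$. By Theorems 1 and 2, the root-$n$ rate is attainable if and only if $\min(B,2^s)=O(n)$. When $s\le\log_2n$, no bound on the signal is needed at all.

**Remark 4.2.** The calibration of $T_S$ is that of a conditional randomization test (Candès et al., 2018). Wüthrich et al. (2026) use such a test with score residuals from a transformation model. The new part of Theorem 2 is the power guarantee, which is uniform over sparse nuisance parameters that may be very large.

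### 4.2 Hypotheses with Positive Gap Constant

Let $B<\infty$. Fix $b^0$ with $\mathbf Cb^0=t$, and put
$$\Gamma=\kappa B+2\|b^0\|_D,\qquad h=e^{AB}\big(n^{-1/2}e^{\kappa^2B^2/4}+d/n\big),$$
where $A$ is a large constant. By the Lipschitz property, $\gamma(b)\le\Gamma$ whenever $\mathbf Cb=t$ and $\|b\|_D\le B$.

**Initial estimator.** Split the first half of the sample into disjoint pairs $(i,j)$. Fit $\Phi\{(x_i-x_j)^T\beta/\sqrt2\}$ to $1\{Y_i>Y_j\}$ by least squares. The search is over $\beta\in n^{-2}\mathbb Z^p$ with $\|\theta\|_0\le s$, $\|\theta\|_1\le B$ and $\|b\|_\infty\le KB$, where $K$ satisfies $\|\cdot\|_\infty\le K\|\cdot\|_D$.

Let $\hat\theta$ be the fitted nuisance vector, and let $J=\{j:|\hat\theta_j|>1\}$, so that $|J|\le B$. Since $|W_{J^c}^T\hat\theta_{J^c}|\le B$, we can choose $z_0$ so that
$$\zeta=W_{J^c}^T\hat\theta_{J^c}-z_0$$
lies in $[0,1]$ with probability at least $1/(3B)$. From the second half of the sample, retain the observations in
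$$\mathcal G=\{W_j=1\text{ for all }j\in J,\ \ 0\le\zeta\le1\}.$$

**Test statistics.** Write $\mathbb E_{\mathcal G}$ for expectation over $W$ given $\mathcal G$, and $\operatorname{ave}_a$ for the average over the retained observations with $U=a$. An empty average is zero. For distinct $a,a'\in D$ and $u\in[0,\Gamma]$, define
$$M_+(y,u)=\operatorname{ave}_a\frac{1\{Y\le y\}}{\varphi(u+\zeta)}-\mathbb E_{\mathcal G}\frac{\Phi(-u-\zeta)}{\varphi(u+\zeta)},$$
$$M_-(y,u)=\operatorname{ave}_{a'}\frac{1\{Y>y\}}{\varphi(u-\zeta)}-\mathbb E_{\mathcal G}\frac{\Phi(-u+\zeta)}{\varphi(u-\zeta)}.$$
With the weights $1/\varphi$, the first-order effect of $\hat\theta-\theta$ is a common shift, which the cut point $y$ absorbs. This is a form of Neyman orthogonality (Chernozhukov et al., 2018).

**Testing procedure.** Say that $u$ *passes* for $(a,a')$ if some $y$ has $\max_\pm|M_\pm(y,u)|\le h/2$. Accept $H_0$ if there is a $b'$ with $\mathbf Cb'=t$ and $\|b'\|_D\le B$ such that $(a-a')^Tb'/2$ passes for every ordered pair for which it lies in $[0,\Gamma]$.

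**Theorem 3.** *Suppose that (A1)–(A3) hold and $B<\infty$. Then*
$$\bar\rho_n\le e^{KB}\big(n^{-1/2}e^{\kappa^2B^2/4}+d/n\big).$$
*In particular, if $\kappa>0$ and $d\le\sqrt n$, then*
$$\bar\rho_n=\min\big[1,\ n^{-1/2}\exp\{\kappa^2B^2/4+O(B)\}\big].$$

**Remark 4.3.** Let $\kappa>0$ and $B=\lambda\sqrt{2\log n}/\kappa$ with $\lambda>0$ fixed. If $\lambda<1$ and $d\le\sqrt n$, then
$$\rho_n=n^{-(1-\lambda^2)/2+o(1)}.$$
The threshold $\lambda=1$ is sharp under the weaker condition $d\le n^{1-\epsilon}$. Below it, $\rho_n$ is polynomially small. Above it, $\rho_n$ has the order $B$ of the diameter of the parameter space.

## 5 Discussion

In randomized factorial designs, the extent to which the bounded-predictor condition can be relaxed depends on the hypothesis. If $\kappa=0$ and $d=n^{o(1)}$, the minimax separation tends to zero for $B$ as large as $n^{2-\epsilon}$. It does not tend to zero once $\min(B,2^s)\ge n^2$. If $\kappa>0$, the root-$n$ rate is lost as soon as $B\to\infty$, however slowly. For these hypotheses, no choice of thresholds, weights or test statistic can remove the condition.

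The dichotomy also bears on the design of experiments. With three-level factors, $D=\{-1,0,1\}^2$, the vector $(2,-1)$ is a difference of design points. Adding a middle level therefore moves $\beta_2=2\beta_1$ into the favorable case.

Our upper bounds use a known design with independent factors, a fixed hypothesis, and exhaustive search. They need $s$, and Theorem 3 also needs $B$. They are benchmarks, and do not replace the tests of Zhou and Zou (2024b), which are practical and allow general designs and many constraints. We have not determined the factor $e^{O(B)}$ in Theorem 3, or whether the factor $\sqrt d$ in Theorem 2 can be removed when $t\ne0$.

## References

Bickel, P. J. (1986). Efficient testing in a class of transformation models. In *Papers on Semiparametric Models at the ISI Centenary Session*. CWI, Amsterdam.

Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. *J. Amer. Statist. Assoc.* 76.

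Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. *J. R. Stat. Soc. B* 26.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

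Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.

Komarova, T. (2013). Binary choice models with discrete regressors: identification and misspecification. *J. Econometrics* 177.

Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. *J. R. Stat. Soc. B* 44.

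Scott, D. (1964). Measurement structures and linear inequalities. *J. Math. Psych.* 1.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* 47.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Wüthrich, L., Baillie, M. and Dandl, S. (2026). Randomization-based nonparanormal adjusted marginal inference. arXiv:2611.22542.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhou, H. and Zou, H. (2024a). The nonparametric Box–Cox model for high-dimensional regression analysis. *J. Econometrics* 239.

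Zhou, H. and Zou, H. (2024b). A non-parametric Box-Cox approach to robustifying high-dimensional linear hypothesis testing. arXiv preprint, May 2024.

## A Appendix

### A.1 Lemmas

We use the following form of the Brascamp–Lieb (1976) inequality. If a density on an open convex set is proportional to $e^{-G}$, with $\nabla^2G\succeq\lambda I$ and $\lambda>0$, then $\operatorname{Var}F\le\lambda^{-1}\mathbb E\|\nabla F\|^2$ for smooth $F$.

**Lemma 1.** *We have $\operatorname{Cov}_\mu(Z\mid R)\preceq I$. Moreover, for all $\mu,\mu'$,*
$$\|\nabla\ell(\mu)-\nabla\ell(\mu')\|^2\le8\Big\{\ell\Big(\frac{\mu+\mu'}2\Big)-\frac{\ell(\mu)+\ell(\mu')}2\Big\}.$$

*Proof.* A rank vector defines an open convex cone, so the first claim follows from Brascamp–Lieb; see also Hoff and Basu (2026, Lemma 2). Since $\nabla^2\ell=\operatorname{Cov}_\mu(Z\mid R)-I$, the function $F=-\ell$ is convex with a 1-Lipschitz gradient. Every such function satisfies
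$$F(z)\ge F(z')+\nabla F(z')^T(z-z')+\tfrac12\|\nabla F(z)-\nabla F(z')\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Take $z'=(\mu+\mu')/2$ and add the inequalities for $z=\mu$ and $z=\mu'$. Then use $\|w\|^2+\|w'\|^2\ge\|w-w'\|^2/2$. ∎

The next lemma applies the usual projection off the scores of $g$ (Bickel, 1986), in a direction that depends on the realized design.

**Lemma 2.** *Let $Z=\mu+\varepsilon\sim N(\mu,I_n)$ and $\dot\mu\in\mathbb R^n$. Put $r_i=\min\{|\mu_i-\mu_j|:\dot\mu_j\ne\dot\mu_i\}$, with $\min\emptyset=\infty$. Then*
$$\mathbb E\{\dot\mu^T\nabla\ell(\mu)\}^2\le5\|\dot\mu\|_\infty^2\sum_i\mathbb P(|\varepsilon_i|\ge r_i/2-1).$$

*Proof.* Let $F:\mathbb R\to\mathbb R$ be bounded and Lipschitz. The vector field $(F(z_i))_{i\le n}$ is tangent to every hyperplane $z_i=z_j$. Multiply it by the density of $Z$ and apply the divergence theorem on a rank cone. This gives
$$\mathbb E\Big[\sum_i\{\varepsilon_iF(Z_i)-F'(Z_i)\}\,\Big|\,R\Big]=0.$$
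Hence $\dot\mu^T\nabla\ell(\mu)$ is the conditional expectation, given $R$, of $\sum_i[\varepsilon_i\{\dot\mu_i-F(Z_i)\}+F'(Z_i)]$. The summands are independent. Gaussian integration by parts shows that they are centered and computes their variances. By Jensen's inequality,
$$\mathbb E\{\dot\mu^T\nabla\ell(\mu)\}^2\le\sum_i\mathbb E\big[\{\dot\mu_i-F(Z_i)\}^2+F'(Z_i)^2\big].$$

Put $\chi_i(z)=\min\{1,(r_i/2-|z-\mu_i|)_+\}$. Then $\chi_i\chi_j=0$ whenever $\dot\mu_i\ne\dot\mu_j$. Take
$$F=\sum_w w\max_{i:\dot\mu_i=w}\chi_i,$$
where $w$ runs over the distinct entries of $\dot\mu$. Both $|F|$ and $|F'|$ are at most $\|\dot\mu\|_\infty$, and $F=\dot\mu_i$ on $\{|z-\mu_i|<r_i/2-1\}$. The bound follows. ∎

The last lemma passes from rank tests to all tests. It adapts the Ramsey argument used for comparison algorithms (Moran et al., 1985). Let $X$ be the design matrix.

**Lemma 3.** *Let $\beta(z)=(b+z\Delta,\theta)$ satisfy (A2) for $0\le z\le H$, where $\mathbf Cb=t$ and $\|\mathbf C\Delta\|=1$. Put $\dot\mu_i=U_i^T\Delta$ and*
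$$I(z)=\mathbb E_{\beta(z)}\{\dot\mu^T\nabla\ell(X\beta(z))\}^2.$$
*If $H\sup_z\sqrt{I(z)}\le1-2\alpha$, then $\rho_n\ge H$.*

*Proof.* For a test $\Psi'(X,R)\in[0,1]$,
$$\Big|\frac{\partial}{\partial z}\mathbb E_{\beta(z)}\Psi'\Big|=\Big|\mathbb E_{\beta(z)}\big[(\Psi'-\tfrac12)\,\dot\mu^T\nabla\ell\big]\Big|\le\tfrac12\sqrt{I(z)}.$$
Its rejection probabilities at $\beta(0)$ and $\beta(H)$ thus differ by at most $(1-2\alpha)/2$, whereas detection requires a difference of $1-2\alpha$. It suffices to show that, for any test $\Psi(X,Y)$ and any $\epsilon>0$, there are $g$ and $\Psi'$ with $|\mathbb E\Psi-\mathbb E\Psi'|\le4\epsilon$ at both parameters.

For a vector $k$ of $n$ distinct positive integers, put
$$\bar\Psi(X,k)=\int_{[0,1]^n}\Psi(X,k+w)\,dw.$$
Color each $n$-element set of positive integers by the array of values of $\bar\Psi$, rounded to multiples of $\epsilon$, over all its orderings and all $X$. There are finitely many colors, because $X$ takes finitely many values. By Ramsey's theorem, there is an infinite set $\{k_1<k_2<\cdots\}$ whose $n$-element subsets all have the same color. Hence some $\Psi'$ satisfies $|\bar\Psi(X,k)-\Psi'(X,\operatorname{rank}k)|\le\epsilon$ whenever $k$ has distinct entries from this set.

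Partition a long bounded interval into short intervals. Let $G$ map the $j$th of them increasingly and affinely onto $[k_j,k_j+1)$. Choose the partition so that, for every $X$ and both parameters, the law of $Z$ is within total variation $\epsilon$ of a mixture of uniform laws on products of $n$ distinct short intervals. Under such a mixture, the means of $\Psi(X,G(Z))$ and $\Psi'(X,R)$ differ by at most $\epsilon$.

Finally, alter $G$ near the endpoints of the short intervals and extend it to an increasing bijection of $\mathbb R$. The alteration can be confined to a set that the sample hits with probability at most $\epsilon$. Take $g=G^{-1}$. ∎

### A.2 Proof of Theorem 1

Fix $b^0$ with $\mathbf Cb^0=t$.

**Step 1: Prove (i).** Fix $\Delta$ with $\|\mathbf C\Delta\|=1$. Let $k=\min\{s,\lfloor\log_2(B/2)\rfloor\}$ and
$$\theta=(1,2,4,\dots,2^{k-1},0,\dots,0).$$
For $B_0$ large, $(b^0+z\Delta,\theta)$ satisfies (A2) for $z\in[0,1]$.

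The variable $W^T\theta$ is uniform on $2^k$ points spaced two apart. Hence $\mu=X\beta(z)$ satisfies $\mathbb P(|\mu_1-\mu_j|\le r)\le(r+1)2^{-k}$ for $j\ne1$. Lemma 2 and a union bound give
$$I(z)\le Kn\min\{1,\ n2^{-k}\,\mathbb E(2|\varepsilon_1|+3)\}\le K\nu,$$
because $2^k\ge\min(2^s,B/4)$. Apply Lemma 3 with $H=c\min(1,\nu^{-1/2})$.

**Step 2: Prove (ii).** Let $b^*$ attain the maximum in (3), and put $E_0=\{v\in V:|v^Tb^*|<\kappa\}$. Since $\gamma(b^*)=\kappa>0$, the space $L$ is not contained in $\operatorname{span}E_0$. So there is a $\Delta$ orthogonal to $E_0$ with $\|\mathbf C\Delta\|=1$.

For $H>0$, put $B_1=\|b^0\|_D+H\|\Delta\|_D$ and suppose that $B_1\le B$. Take $\theta=0$ and
$$b(z)=b^0+(B-B_1)b^*+z\Delta,\qquad 0\le z\le H.$$
These parameters satisfy (A2). If $U_i^T\Delta\ne U_j^T\Delta$, then $v=(U_i-U_j)/2\notin E_0$, and so
$$\tfrac12|\mu_i-\mu_j|=|v^Tb(z)|\ge\kappa(B-B_1)-B_1\ge\kappa B-2B_1.$$
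By Lemma 2,
$$I(z)\le Kn\exp\{-(\kappa B-2B_1-1)_+^2/2\}.\tag{5}$$
For $H\le1$, the right side is at most $n\exp(-\kappa^2B^2/2+KB)$. Lemma 3 gives the first claim.

For the second claim, take $H=c_\epsilon B$. Choose $c_\epsilon$ so small that, for large $n$,
$$\kappa B-2B_1-1\ge\frac{1+\epsilon/2}{1+\epsilon}\,\kappa B.$$
Since $\log n\le\kappa^2B^2/\{2(1+\epsilon)^2\}$, inequality (5) gives $I(z)\le Ke^{-c'_\epsilon B^2}$ with $c'_\epsilon>0$. Thus $H\sup_z\sqrt{I(z)}\to0$, and Lemma 3 applies. ∎

### A.3 Proof of Theorem 2

The quantity $\|\mathbf Cb-t\|$ is at most $K$ times the largest $|\tau-\tau_0|$ over the chosen basis. It therefore suffices to treat model (4). Write $\mathbf W=(W_i)_{i\le n_0}$, $\eta_i=W_i^T\theta$ and $\mu=\eta+\tau\xi$. All $o(1)$ terms are uniform over (A2).

**Step 1: Show that the size is controlled and the gradient is estimated.** Let $\bar\mu\in\mathcal N$ represent the class of the true parameter. For each $i,j$, the numbers $\mu_i-\mu_j$ and $\bar\mu_i-\bar\mu_j$ are within $n^{-3}$ of each other, or are both at least $n$, or are both at most $-n$. Using the same errors for both parameters shows that
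$$\operatorname{TV}(P_\mu,P_{\bar\mu})\le n^2\{n^{-3}+\mathbb P(|\varepsilon_1-\varepsilon_2|\ge n)\}=o(1).$$
The event $\{P_{\bar\mu}(R)<P_\mu(R)/2\}$ has probability at most twice this distance.

Given the design, each likelihood ratio $e^{\ell(\mu')-\ell(\mu)}$ has mean one. Use Markov's inequality and $|\mathcal N|e^{-\Lambda}\le1/n$. With probability $1-o(1)$,
$$\ell(\bar\mu)\ge\ell(\mu)-\Lambda,\qquad \max_{\mu'\in\mathcal N}\max\Big\{\ell(\mu'),\ \ell\Big(\frac{\mu+\mu'}2\Big)\Big\}\le\ell(\mu)+\Lambda.\tag{6}$$

Under the null, $\bar\mu\in\mathcal N_0$, so (6) gives $T_L\le2\Lambda$. If $\tau_0=0$, then $\nabla\ell(\hat\mu_0)$ is a function of $(\mathbf W,R)$, and under the null $\xi$ is independent of $(\mathbf W,R)$. By Hoeffding's inequality, $T_S$ rejects with probability at most $\alpha'/2$. The size is thus at most $\alpha'/2+o(1)$.

Under any parameter, (6) and $T_L\le2\Lambda$ imply
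$$\ell(\hat\mu_0)\ge\ell(\mu)-3\Lambda,\qquad \|\nabla\ell(\hat\mu_0)-\nabla\ell(\mu)\|^2\le20\Lambda.\tag{7}$$
The second inequality follows from the first by Lemma 1 and (6). Comparison with a midpoint is a familiar device in likelihood theory (van de Geer, 1993).

**Step 2: Show that there are many close pairs.** Partition $\mathbb R$ into intervals $I_k$ of length $1/8$. Put
$$\lambda_k=n_0\mathbb P(\eta_1\in I_k),\qquad \nu_\theta=\sum_k\min(\lambda_k,\lambda_k^2).$$
The $\lambda_k$ sum to $n_0$, and at most $N=\min(2^s,16B+2)$ of them are nonzero. Either those with $\lambda_k\ge1$ or those with $\lambda_k<1$ carry half of the sum. Using Cauchy–Schwarz in the second case,
$$\nu_\theta\ge\min\{n_0/2,\ n_0^2/(4N)\}\ge c\nu.$$

Let $N_k$ count the $\eta_i$ in $I_k$. Using $\mathbf W$ only, form $Q=\sum_k\lfloor N_k/2\rfloor$ disjoint pairs within the intervals. Then
$$\mathbb EQ\ge\tfrac13\sum_k\mathbb E[N_k1\{N_k\ge2\}]=\tfrac13\sum_k\lambda_k\{1-(1-\lambda_k/n_0)^{n_0-1}\}\ge c\nu_\theta.$$
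Deleting an observation lowers $Q$ by one if its interval has an even count, and otherwise leaves $Q$ unchanged. At most $2Q$ observations are of the first kind, so the Efron–Stein inequality gives $\operatorname{Var}Q\le2\mathbb EQ$. Since $\nu\to\infty$, we have $Q\ge c\nu_\theta$ with probability $1-o(1)$.

**Step 3: Show that $T_L$ detects distant alternatives.** Condition on $\mathbf W$, and fix $(\tau_0,\theta')\in\mathcal N_0$ with mean vector $\mu'$. For one of the $Q$ pairs, put $\delta=\eta_i-\eta_j$ and $\delta'=(W_i-W_j)^T\theta'$, so that $|\delta|\le1/8$. Consider the two events $\{\xi_i=-\xi_j=\pm1,\ Z_i>Z_j\}$. Their probabilities under the true and the candidate parameter are $\Phi(z_\pm)/4$ and $\Phi(z'_\pm)/4$, where
$$z_\pm=(\delta\pm2\tau)/\sqrt2,\qquad z'_\pm=(\delta'\pm2\tau_0)/\sqrt2.$$
We claim that
$$\max_\pm|\Phi(z_\pm)-\Phi(z'_\pm)|\ge c\min(1,|\tau-\tau_0|).\tag{8}$$

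If $|\tau|\le|\tau_0|+1$, then $z_\pm$ are bounded and $\max_\pm|z_\pm-z'_\pm|\ge\sqrt2|\tau-\tau_0|$, which gives (8). Suppose that $\tau>|\tau_0|+1$. If $\delta'\le0$, then $z'_+\le\sqrt2|\tau_0|$ and $z_+\ge\sqrt2|\tau_0|+1$, which again gives (8). If $\delta'>0$, use $z_-$ and $z'_-$ instead. The case $\tau<-|\tau_0|-1$ is symmetric.

The $Q$ triples $(\xi_i,\xi_j,1\{Z_i>Z_j\})$ are functions of $(\xi,R)$, and are independent under each parameter. Hellinger affinity does not decrease under a function of the data, multiplies over independent coordinates, and is at most $\exp(-\operatorname{TV}^2/2)$. Hence
$$\mathbb E\big[e^{\{\ell(\mu')-\ell(\mu)\}/2}\mid\mathbf W\big]\le\exp\{-cQ\min(1,|\tau-\tau_0|^2)\}.$$
By Markov's inequality and a union bound, the first inequality in (7) has conditional probability at most
$$\exp\{5\Lambda/2-cQ\min(1,|\tau-\tau_0|^2)\}.$$
Since $d=o(\nu)$, the power is $1-o(1)$ whenever $|\tau-\tau_0|\ge K\sqrt{d/\nu}$. This proves the claim for general $t$.

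From now on, let $\tau_0=0$. By this step, we may assume that $|\tau|\le\tau_*$, for a constant $\tau_*\le1/16$ chosen in Step 6.

**Step 4: Show that $\psi=\nabla\ell(\mu)$ has large norm.** Define $w_i=-w_j=\operatorname{sign}(Z_i-Z_j)$ on the $Q$ pairs, and $w_i=0$ elsewhere. On each pair $|\mu_i-\mu_j|\le1/4$, so
$$w^T\varepsilon\ge\sum_{\text{pairs}}\big(|\varepsilon_i-\varepsilon_j|-\tfrac12\big).$$
Given $\mathbf W$, the right side has mean $(2/\sqrt\pi-1/2)Q\ge0.6Q$ and variance at most $2Q$. Given $(\mathbf W,\xi,R)$, the variable $w^T(\varepsilon-\psi)$ is centered, with variance at most $\|w\|^2=2Q$ by Lemma 1. Therefore, with probability $1-o(1)$, we have $w^T\psi\ge Q/2$ and
$$\|\psi\|\ge\sqrt{Q/8}\ge c\sqrt{\nu_\theta}.\tag{9}$$

**Step 5: Bound the nonlinear remainder.** Put $e_i=Z_i-\eta_i=\tau\xi_i+\varepsilon_i$ and $f(z)=\tanh(\tau z)-\tau z$. We show that
$$\mathbb E\big\|\mathbb E[f(e)\mid\mathbf W,R]\big\|^2\le K\tau^6\nu_\theta.\tag{10}$$

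Fix $i$, and condition on $\mathbf W$ and $(Z_j)_{j\ne i}$. This does not change the law of $e_i$. The other responses cut the line into gaps, and $R$ reveals only which gap contains $Z_i$. Let $\mathcal A$ be the event that $Z_i$ is outside the gap containing $\eta_i$, and let $q$ be its conditional probability. Then $q\le Ke^{-2r_i}$, where now $r_i=\min_{j\ne i}|Z_j-\eta_i|$.

The variable $f(e_i)$ is centered. If $q\le1/2$, the second moment of its conditional mean given the gap is at most
$$\mathbb E[f^2;\mathcal A]+\frac{(\mathbb E[f;\mathcal A])^2}{1-q}\le2\mathbb E[f^2;\mathcal A]\le2\sqrt{q\,\mathbb Ef^4}.$$
The last bound also holds if $q>1/2$, since it then exceeds $\mathbb Ef^2$. As $|f(z)|\le|\tau z|^3$, Jensen's inequality bounds the left side of (10) by $K\tau^6\sum_i\mathbb Ee^{-r_i}$.

Next, $e^{-r_i}\le\min\{1,\sum_{j\ne i}\exp(|e_j|-|\eta_j-\eta_i|)\}$. Hence
$$\sum_i\mathbb Ee^{-r_i}\le\sum_{k:\lambda_k\ge1}\lambda_k+K\sum_{k:\lambda_k<1}\sum_l\lambda_k\lambda_le^{-|k-l|/8}.$$
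When $\lambda_k<1$, we have $\lambda_k\lambda_l\le\min(\lambda_k,\lambda_k^2)+\min(\lambda_l,\lambda_l^2)$. The right side is therefore at most $K\nu_\theta$, which proves (10).

**Step 6: Show that $T_S$ detects local alternatives.** Let $u=\nabla\ell(\hat\mu_0)/\|\nabla\ell(\hat\mu_0)\|$, which is a function of $(\mathbf W,R)$. Each of the following three variables has second moment at most one.

* $u^T\{\xi-\tanh(\tau e)\}$. Given $(\mathbf W,Z)$, the $\xi_i$ are independent signs with means $\tanh(\tau e_i)$.
* $u^T(\varepsilon-\psi)$. This follows from Lemma 1, conditionally on $(\mathbf W,\xi,R)$.
* $u^T\{f(e)-\mathbb E[f(e)\mid\mathbf W,R]\}$. Given $(\mathbf W,R)$, the density of $e$ is proportional to $\prod_i\varphi(e_i)\cosh(\tau e_i)$ on a convex set. Apply Brascamp–Lieb with $\lambda=1-\tau^2$ and $|f'|\le|\tau|$.

Since $\tanh(\tau e)=\tau\varepsilon+\tau^2\xi+f(e)$, these bounds and (10) give
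$$\big\|(1-\tau^2)T_S-\tau u^T\psi\big\|_{L^2}\le3+K|\tau|^3\sqrt{\nu_\theta}.$$
When (7) and (9) hold and $n$ is large,
$$u^T\psi\ge\|\psi\|-2\sqrt{20\Lambda}\ge c\sqrt{\nu_\theta},$$
because $\Lambda=o(\nu)$. By Chebyshev's inequality, outside an event of probability $\alpha'/2+o(1)$, either $T_L>2\Lambda$ or
$$|T_S|\ge(c-K\tau^2)|\tau|\sqrt{\nu_\theta}-K.$$
These constants do not depend on $\tau_*$. Choose $\tau_*$ with $K\tau_*^2\le c/2$. The test then has power at least $1-\alpha'$ as soon as $|\tau|\sqrt\nu$ exceeds a large constant. The matching lower bound is Theorem 1(i). ∎

### A.4 Proof of Theorem 3

The constants $K$ below do not depend on $A$, which is chosen last. If $h>e^{-AB}$, the asserted bound holds with the constant $2A$, because $\bar\rho_n\le1$. So assume that $h\le e^{-AB}$. Then $n\ge e^{4AB}$ and $d/n\le e^{-AB}h$.

**Step 1: Show that the small nuisance coefficients are estimated accurately.** We use the following standard bound (Györfi et al., 2002, Theorem 7.1). Consider $N$ i.i.d. observations with responses in $[0,1]$ and regression function $f$. Least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions satisfies
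$$\mathbb E\|\hat f-f\|_{L^2}^2\le2\min_{f'\in\mathcal F}\|f'-f\|_{L^2}^2+K(1+\log|\mathcal F|)/N.$$
Our grid has log-cardinality at most $Kd$. Rounding $\beta$ toward zero gives a grid point, and changes $x^T\beta$ by at most $K/n$. So with probability at least $1-\alpha/3$, the squared $L^2$ error is at most $Kd/n$. Condition on a first half-sample for which this holds.

For a fresh pair, the event $\{U=U',\ W_J=W'_J\}$ has probability at least $2^{-B}/|D|$. It is independent of $G=(W-W')_{J^c}/\sqrt2$. Thus
$$\mathbb E\{\Phi(G^T\hat\theta_{J^c})-\Phi(G^T\theta_{J^c})\}^2\le e^{KB}d/n.$$

Put $\sigma=\|(\theta-\hat\theta)_{J^c}\|$. The variable $G^T(\theta-\hat\theta)_{J^c}$ has variance $\sigma^2$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, its absolute value is at least $\sigma/2$ with probability at least $3/16$. Also $\|\hat\theta_{J^c}\|^2\le B$, so $|G^T\hat\theta_{J^c}|\le4\sqrt B$ with probability at least $15/16$.

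Both events hold with probability at least $1/8$. When they do, the two values of $\Phi$ differ by at least $\varphi(4\sqrt B+1)\min(\sigma/2,1)$. For $A$ large, it follows that
$$\sigma^2\le e^{KB}d/n\le e^{(K-A)B}h,\qquad B\sigma\le1.\tag{11}$$

**Step 2: Show that the bias is of second order.** Put $\delta_0=W_{J^c}^T(\theta-\hat\theta)_{J^c}$ and $\delta=\delta_0-\mathbb E_{\mathcal G}\delta_0$. On $\mathcal G$, we have $W^T\theta=z_1+\zeta+\delta$ for a constant $z_1$.

For nonnegative functions of $W_{J^c}$, we have $\mathbb E_{\mathcal G}\le3B\,\mathbb E$. Moreover, $\mathbb E\delta_0^4\le3\sigma^4$ and $\mathbb Ee^{\lambda|\delta_0|}\le2e^{\lambda^2\sigma^2/2}$. In particular, $|\mathbb E_{\mathcal G}\delta_0|\le3B\sigma$. Since $\Gamma+2\le KB$ and $B\sigma\le1$, Cauchy–Schwarz gives
$$\mathbb E_{\mathcal G}e^{(\Gamma+2)|\delta|}\le e^{KB},\qquad \mathbb E_{\mathcal G}\big[\delta^2e^{(\Gamma+2)|\delta|}\big]\le e^{KB}\sigma^2.\tag{12}$$

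Fix $(a,a')$. Put $\tau=(a-a')^Tb/2$, and define $y_0$ by $g(y_0)=(a+a')^Tb/2+z_1$. Given nonzero retained counts, the mean of $M_\pm(y_0,u)$ is
$$m_\pm(\tau,u)=\mathbb E_{\mathcal G}\frac{\Phi(-\tau\mp\zeta\mp\delta)-\Phi(-u\mp\zeta)}{\varphi(u\pm\zeta)}.$$
This expression is decreasing in $\tau$. By Taylor's theorem,
$$|\Phi(w+z)-\Phi(w)-z\varphi(w)|\le\varphi(w)(|w|+1)z^2e^{(|w|+1)|z|}.$$
Apply this at $w=-u\mp\zeta$, and use $\mathbb E_{\mathcal G}\delta=0$ and (12). For $u\in[0,\Gamma]$ and $z\in\{0,h,-h\}$, we obtain
$$|m_\pm(u+z,u)+z|\le e^{KB}(h^2+\sigma^2)\le h/8.\tag{13}$$
The last inequality holds for $A$ large, by (11) and $h\le e^{-AB}$.

**Step 3: Bound the sampling error uniformly in $u$.** We have $\mathbb P(\mathcal G)\ge2^{-B}/(3B)$ and $n\ge e^{4AB}$. By Chebyshev's inequality, with probability at least $1-\alpha/3$, every level in $D$ has at least $e^{-KB}n$ retained observations. Condition on such counts.

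Fix a pair and a sign. Let $q$ be the probability that the indicator in $M_\pm(y_0,u)$ equals one, and put
$$S(u)=\varphi(u)\{M_\pm(y_0,u)-m_\pm(\tau,u)\}.$$
This is a centered average of the indicators times the weights $\omega=\exp(\pm u\zeta+\zeta^2/2)$. For $u\in[0,\Gamma]$, each of $\omega$, $1/\omega$ and $|\partial_u\omega|$ is at most $e^{KB}$. Hence
$$\mathbb E\sup_u|S(u)|\le\mathbb E|S(0)|+\int_0^\Gamma\mathbb E|S'(u)|\,du\le e^{KB}\sqrt{q/n}.$$

The ratio $\Phi(-w)/\varphi(w)$ is less than $4$ for $w\ge-1$. The mean of $\omega$ times the indicator is therefore at most $\varphi(u)(4+|m_\pm|)$. Consequently $q\le e^{KB}\varphi(u)(4+|m_\pm|)$ for every $u\in[0,\Gamma]$. Also $\varphi(u)\ge\exp(-\kappa^2B^2/2-KB)$.

By Markov's inequality, with probability at least $1-\alpha/3$, the following holds for all pairs, both signs and all $u\in[0,\Gamma]$:
$$|M_\pm(y_0,u)-m_\pm|\le e^{KB}\sqrt{\frac{4+|m_\pm|}{n\varphi(u)}}\le\frac h{20}\sqrt{4+|m_\pm|}\le\frac h{10}+\frac{|m_\pm|}{80}.\tag{14}$$
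The middle inequality uses the definition of $h$, with $A$ large.

**Step 4: Show that both errors are controlled.** Work on the events of Steps 1 and 3, which together have probability at least $1-\alpha$.

If $u=\tau\in[0,\Gamma]$, then (13) and (14) give $|M_\pm(y_0,u)|<h/2$, so $u$ passes. Under $H_0$, the test therefore accepts with $b'=b$.

If $\tau\ge u+h$, then monotonicity and (13) give $m_\pm\le-7h/8$. By (14), both $M_\pm(y_0,u)$ are below $-h/2$. Now $M_+$ is nondecreasing in $y$ and $M_-$ is nonincreasing in $y$. For every $y$, at least one of them is thus below $-h/2$, and $u$ does not pass. The case $\tau\le u-h$ is symmetric. Hence every passing $u$ satisfies $|u-\tau|<h$.

Suppose that the test accepts with some $b'$. Since $\gamma(b')\le\Gamma$ and $V=-V$, there is a set $E\subset V\setminus\{0\}$ with $L\subset\operatorname{span}E$ and $v^Tb'\in[0,\Gamma]$ for all $v\in E$. All these values pass, so $|v^T(b-b')|<h$ on $E$. There are only finitely many possible sets $E$, and therefore
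$$\|\mathbf Cb-t\|=\|\mathbf C(b-b')\|<Kh.$$
Thus $\rho_n\le Kh$, which proves the first claim. If $d\le\sqrt n$, then $d/n\le n^{-1/2}$, and the second claim follows from Theorem 1(ii). ∎
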